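# A Short Regret Analysis for Transfer Learning with Causal Bounds via a Telescoping Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal bounds allow a contextual bandit agent to discard reward functions and actions before learning begins. The main theorem of Gong, You, and Zhang states that inverse gap weighting on the pruned problem has regret $\mathcal O\big(\sqrt{\mathbb E_W|\mathcal A^*(W)|\,T\log(\delta^{-1}|\mathcal F^*|\log T)}\big)$. We derive this bound from one deterministic inequality about three vectors, which charges the regret of an epoch to the squared error of the *next* estimator and telescopes over epochs. The proof needs no policy space, no implicit optimization problem, and no inductive comparison of true and estimated regrets. It covers both learning rates proposed by those authors. For the rate based on the average number of candidate actions, the bound holds uniformly over instances and horizons. For the context-dependent rate, it holds with an additive instance-dependent term of order $\log\log T$, and a counterexample shows that the uniform statement is false for that rate.

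## 1 Introduction

In a contextual bandit problem, an agent repeatedly observes a context, takes an action, and sees the reward of that action alone. Offline data can shorten the exploration this requires. When the data are confounded, they may determine only an interval for each mean reward, called a causal bound. Gong et al. (2023) use these intervals to reduce a function class $\mathcal F$ to a subclass $\mathcal F^*$, and the action set to a candidate set $\mathcal A^*(w)$ for each context $w$. They then run inverse gap weighting (IGW) with least squares estimates over doubling epochs. Their main result, Theorem 4.5, bounds the regret in terms of $\log|\mathcal F^*|$ and the average size of $\mathcal A^*(W)$.

The difficulty in the analysis is a change of distribution. Least squares is accurate on the actions already played, but the estimate is then used to play different actions. Existing proofs address this by showing that, in every epoch and for every policy, the true and estimated regrets bound each other up to a prescribed threshold.

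In this paper, we do not prescribe a threshold. We assign to each estimate a single number that measures its error in excess of the true suboptimality gaps, and use this number as a potential. Two short computations show that it controls the regret and contracts from one epoch to the next.

**Our contributions.**

We prove Theorem 4.5 of Gong et al. (2023) from two lemmas. Lemma 3.1 is a deterministic inequality that involves no contexts, epochs, or function classes. Lemma 3.2 is the standard guarantee for least squares, which we also prove. Beyond elementary inequalities, we use only Hoeffding's lemma and Ville's inequality.

We also settle what the constant in the theorem may depend on. Gong et al. (2023) assert their bound for two learning rates. For the averaged rate, we prove it for all horizons with a constant depending only on the tuning parameter. For the context-dependent rate in line 8 of their Algorithm 6, we obtain such a constant for all sufficiently large horizons, and an instance-dependent constant for all horizons. Proposition 3.1 shows that, for this second rate, no single constant works for all instances and horizons.

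**Related works.**

IGW originates with Abe and Long (1999). Foster and Rakhlin (2020) analyze it through a one-round inequality, which yields a regret bound when an *online* regression oracle is available. Simchi-Levi and Xu (2022) treat offline least squares. They represent the algorithm as a distribution over all policies and adapt an induction of Agarwal et al. (2014). The proof of Gong et al. (2023) follows that route. From these works we take the two basic properties of IGW in (9), the use of the AM–GM inequality to change distributions, and the idea of comparing true and estimated gaps up to a constant factor.

The closest analysis is that of Qin and Zhang (2026), to whom we credit the approach of arguing one context at a time. Their framework is more general than ours, and their regret bound, stated up to logarithmic factors, also involves a complexity averaged over contexts. Their proof uses an off-policy evaluation lemma, followed by a lemma that compares true and estimated regrets in all epochs through a sequence of thresholds. Our contribution is the potential (5) and the inequality (6), which replace these steps. Xu and Zeevi (2020) and Levy and Mansour (2026) obtain guarantees from offline regression for different algorithms.

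Lemma 3.2 is not new. Bounds of this kind appear in Agarwal et al. (2012) and Simchi-Levi and Xu (2022), and the supermartingale argument is standard; see, e.g., Russo and Van Roy (2013).

**Organization.**

Section 2 describes the model and the algorithm. Section 3 states the results and compares the argument with earlier ones. Section 4 concludes. All proofs appear in full in Appendix A.

## 2 Preliminaries

### 2.1 Contextual bandits with causal bounds

Let $\mathcal A$ be a finite action set, $\mathcal W$ an arbitrary context space, and $\mathcal F$ a finite class of measurable functions $\mathcal A\times\mathcal W\to[0,1]$. Write $\mathcal H_t$ for the history through round $t$. In round $t$, the agent observes a context $w_t$, which is distributed as $W$ and independent of $\mathcal H_{t-1}$. It then chooses $a_t$ and receives $y_t\in[0,1]$ with

$$\mathbb E[y_t\mid\mathcal H_{t-1},w_t,a_t]=f^*(a_t,w_t).$$

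Here $f^*(a,w)=\mathbb E[Y\mid\mathrm{do}(A=a),w]$ is the causal effect. The agent is given causal bounds $l$ and $h$.

**Assumption 2.1** *We have $f^*\in\mathcal F$ and $l\le f^*\le h$.*

The pruned function class and the candidate action sets are

$$\mathcal F^*=\{f\in\mathcal F: l\le f\le h\},\qquad \mathcal A^*(w)=\bigcup_{f\in\mathcal F^*}\operatorname*{argmax}_{a\in\mathcal A}f(a,w).$$

Thus $f^*\in\mathcal F^*$, and $\mathcal A^*(w)$ contains an optimal action. Fix a horizon $T\ge3$, a confidence level $\delta\in(0,1)$, and a tuning parameter $\eta>0$. Set

$$K(w)=|\mathcal A^*(w)|,\qquad \bar K=\mathbb E_W[K(W)],\qquad L=\log(2\delta^{-1}|\mathcal F^*|\log T).$$

Throughout, $\mathbb E_W$ averages over a fresh context while the history is held fixed.

### 2.2 Inverse gap weighting

Let $g$ be a real vector indexed by $K$ actions, and let $\Delta_g(a)=\max g-g(a)$ denote its gaps. Choose a maximizer $\hat a$ of $g$, called the greedy action. For $\gamma>0$, the distribution $p=\mathrm{IGW}_\gamma(g)$ is

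$$p(a)=\frac1{K+\gamma\Delta_g(a)}\quad(a\ne\hat a),\qquad p(\hat a)=1-\sum_{a\ne\hat a}p(a).\tag{1}$$

Let $\tau_0=0$, $\tau_m=2^m$ for $m\ge1$, and $M=\lceil\log_2T\rceil$. Epoch $m$ consists of the rounds $\tau_{m-1}<t\le\tau_m$. For $m\ge2$, its length is $n_m=\tau_{m-1}=2^{m-1}$. The following is Algorithm 6 of Gong et al. (2023).

---

**Algorithm 1** IGW with causal bounds

For each epoch $m=1,\dots,M$:

1. Choose $\hat f_m\in\operatorname*{argmin}_{f\in\mathcal F^*}\sum_{t\le\tau_{m-1}}(f(a_t,w_t)-y_t)^2$.
2. Let $p_m(\cdot\mid w)$ be $\mathrm{IGW}_{\gamma_m(w)}$ applied to the restriction of $\hat f_m(\cdot,w)$ to $\mathcal A^*(w)$.
3. In each round $t$ of the epoch, observe $w_t$, draw $a_t\sim p_m(\cdot\mid w_t)$, and observe $y_t$.

---

The learning rate is $\gamma_1=1$ and, for $m\ge2$, one of

$$\gamma_m(w)=\sqrt{\eta K(w)n_m/L}\quad\text{(local rate)},\qquad \gamma_m(w)=\sqrt{\eta\bar Kn_m/L}\quad\text{(averaged rate)}.\tag{2}$$

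The local rate is line 8 of their algorithm. They introduce the averaged rate just before their Theorem 4.5, computing $\bar K$ from the transferred distribution of $W$.

Let $r_m(w)=\sum_a p_m(a\mid w)\big(\max_bf^*(b,w)-f^*(a,w)\big)$, and let $m(t)$ be the epoch of round $t$. As in the proof of their theorem, the *expected regret* is the sum of the conditional expectations of the one-round regrets given the past:

$$\overline{\operatorname{Reg}}(T)=\sum_{t=1}^T\mathbb E_W[r_{m(t)}(W)].\tag{3}$$

Remark 3.2 treats the other usual forms of regret.

## 3 Regret Bounds via a Telescoping Inequality

### 3.1 The regret bound

One further parameter is needed, for the local rate only. Let $\sigma$ be the smallest positive value of $\mathbb E_W\sum_{a\in\mathcal A^*(W)}(f-f^*)^2(a,W)$ over $f\in\mathcal F^*$, with $\sigma=1$ if there is no positive value.

**Theorem 3.1** *Under Assumption 2.1, with probability at least $1-\delta/2$, Algorithm 1 satisfies*

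$$\overline{\operatorname{Reg}}(T)\le18+\Big(\frac{14}{\sqrt\eta}+336\sqrt\eta\Big)\sqrt{\bar KTL}+336\,GL,\tag{4}$$

*where $G=0$ for the averaged rate and $G=|\mathcal A|\max\{1,6\eta/\sigma\}$ for the local rate.*

For both rates, this gives the bound of Theorem 4.5 of Gong et al. (2023):

$$\overline{\operatorname{Reg}}(T)=\mathcal O\Big(\sqrt{\mathbb E_W|\mathcal A^*(W)|\;T\log(\delta^{-1}|\mathcal F^*|\log T)}\Big).$$

Indeed, (4) is at most a multiple of $\sqrt{\bar KTL}$ depending only on $\eta$ whenever $T\ge G^2L$. This condition always holds for the averaged rate, and holds for all large $T$ for the local rate. For the remaining horizons, the bounds $\overline{\operatorname{Reg}}(T)\le T$ and $\min\{T,GL\}\le\sqrt{GTL}$ give a constant depending on $\eta$ and $G$. Taking the context to be the pair $(W,U)$ gives their Theorem 4.7 in the same sense.

### 3.2 A one-step inequality

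Fix a vector $\mu\in\mathbb R^K$ of true mean rewards, and write $\Delta=\Delta_\mu$. We define the potential of an estimate $g\in\mathbb R^K$ as

$$\Phi(g)=\max_a\big\{2|g(a)-\mu(a)|-\Delta(a)\big\}.\tag{5}$$

It disregards any error smaller than half the gap of the action concerned. Evaluating at a maximizer of $\mu$ shows that $\Phi(g)\ge0$.

**Lemma 3.1 (One-step inequality)** *Let $g,g'\in\mathbb R^K$, $\gamma>0$, and $p=\mathrm{IGW}_\gamma(g)$. Then*

$$\sum_ap(a)\Delta(a)\le\frac{4K}\gamma+32\gamma\sum_ap(a)\big(g'(a)-\mu(a)\big)^2+4\Phi(g)-8\Phi(g').\tag{6}$$

The vector $g'$ is arbitrary. We take it to be the next estimate, which is fitted on data drawn from $p$. For the analysis, define $\hat f_{M+1}$ by step 1 of Algorithm 1, and set

$$e_m(w)=\sum_ap_m(a\mid w)\big(\hat f_{m+1}(a,w)-f^*(a,w)\big)^2,\qquad\bar e_m=\mathbb E_W[e_m(W)].\tag{7}$$

This error involves no change of distribution, so least squares controls it directly.

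**Lemma 3.2 (Least squares)** *With probability at least $1-\delta/2$, we have $n_m\bar e_m\le3L$ for all $2\le m\le M$. Moreover, $\mathbb E[n_m\bar e_m]\le3L$ for each such $m$.*

To prove Theorem 3.1, we multiply (6) by $n_m$ and sum over epochs. The potentials cancel because $8n_m=4n_{m+1}$, and Lemma 3.2 reduces what remains to geometric series.

**Remark 3.1 (Connection to Foster and Rakhlin 2020)** Taking $g'=g$ in (6) and dropping the term $-4\Phi(g)$ recovers their one-round inequality up to constants. The online and offline analyses of IGW thus follow from two choices of $g'$ in the same lemma.

**Remark 3.2 (Other forms of regret)** Let $X_t\in[0,1]$ be either $r_{m(t)}(w_t)$ or $\max_bf^*(b,w_t)-f^*(a_t,w_t)$. In both cases, $\sum_{t\le T}\mathbb E[X_t\mid\mathcal H_{t-1}]=\overline{\operatorname{Reg}}(T)$. The Azuma–Hoeffding inequality gives $\mathbb P(\sum_{t\le T}X_t-\overline{\operatorname{Reg}}(T)>x)\le e^{-2x^2/T}$. Hence, with probability at least $1-\delta$, the sum $\sum_{t\le T}X_t$ satisfies (4) with $\sqrt{TL/2}$ added. For the averaged rate, (4) also bounds the unconditional expectation of the regret; see Appendix A.3.

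### 3.3 A limitation of the local rate

The local rate can explore too little in a rare context that has many candidate actions. As a result, its regret bound must depend on more than $\bar K$, $T$, and $L$.

**Proposition 3.1** *Fix $\eta>0$, $\delta\in(0,1)$, and any tie-breaking rule. There is a sequence of instances satisfying Assumption 2.1, with horizons $T\to\infty$, such that $\sqrt{\bar KTL}=\mathcal O(\sqrt{T\log T})$, while Algorithm 1 with the local rate has $\overline{\operatorname{Reg}}(T)\ge T^{3/5}/2$ with probability $1-o(1)$.*

The affected step in Gong et al. (2023) is inequality (23) of their Lemma C.2. Averaging their pointwise bound produces the expectation of the product of $\sqrt{K(W)}$ and an estimated gap, whereas (23) contains the product of the two expectations. The issue does not arise when the learning rate is constant across contexts.

### 3.4 Comparison with existing proofs

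Table 1 lists the ingredients of the three analyses.

| | Gong et al. (2023), following Simchi-Levi and Xu (2022) | Qin and Zhang (2026) | This paper |
|---|---|---|---|
| Objects compared | All policies, under a product measure | Action distributions at one context | Actions at one context |
| Change of distribution | Separate lemma, with a maximum over past epochs | Separate lemma | One use of AM–GM |
| True versus estimated regret | Two coupled inequalities, by induction on epochs | Lemma over all epochs, with a threshold sequence | Triangle inequality, from (5) |
| Regression guarantee | Cited | Assumed of the oracle | Proved |

Table 1: Ingredients of the regret analyses.

## 4 Conclusions

We reduced the regret analysis of IGW with causal bounds to one deterministic inequality and the usual least squares guarantee. The argument covers both learning rates of Gong et al. (2023), and only the averaged rate attains the bound uniformly over instances. Since Lemma 3.1 uses IGW only through the two properties in (9), a natural next step is to seek a similar potential for the structured action spaces studied by Qin and Zhang (2026).

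## A Proofs

### A.1 Proof of Lemma 3.1

*Proof.* By (5), we have $|g(a)-\mu(a)|\le(\Delta(a)+\Phi(g))/2$ for every $a$. At a maximizer of $\mu$, this gives $\max g\ge\max\mu-\Phi(g)/2$. Since $\mu(a)+\Delta(a)/2\le\max\mu$, it also gives $\max g\le\max\mu+\Phi(g)/2$. The triangle inequality then yields

$$|\Delta_g(a)-\Delta(a)|\le\tfrac12\Delta(a)+\Phi(g).\tag{8}$$

From (1), and since $p(\hat a)\ge1/K$,

$$\sum_ap(a)\Delta_g(a)\le\frac K\gamma,\qquad\frac1{p(a)}\le K+\gamma\Delta_g(a)\quad\text{for all }a.\tag{9}$$

By (8), $\Delta\le2\Delta_g+2\Phi(g)$. Hence the potential controls the regret:

$$\sum_ap(a)\Delta(a)\le\frac{2K}\gamma+2\Phi(g).\tag{10}$$

Next, let $e=\sum_ap(a)(g'(a)-\mu(a))^2$. For every $a$, the AM–GM inequality and (9) give

$$2|g'(a)-\mu(a)|\le\frac1{4\gamma p(a)}+4\gamma p(a)\big(g'(a)-\mu(a)\big)^2\le\frac K{4\gamma}+\frac{\Delta_g(a)}4+4\gamma e.$$

By (8), $\Delta_g(a)/4\le\Delta(a)+\Phi(g)/4$. Subtracting $\Delta(a)$ and maximizing over $a$ shows that the potential contracts:

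$$\Phi(g')\le\frac{\Phi(g)}4+\frac K{4\gamma}+4\gamma e.\tag{11}$$

Adding eight times (11) to (10) gives (6). $\square$

### A.2 Proof of Lemma 3.2

We use two classical facts.

- **Hoeffding's lemma** (Hoeffding 1963). If $\xi$ has mean zero and lies in an interval of length one, then $\mathbb E[e^{\lambda\xi}]\le e^{\lambda^2/8}$ for all real $\lambda$.
- **Ville's inequality** (Ville 1939). A nonnegative supermartingale $(S_n)$ satisfies $\mathbb P(\sup_nS_n\ge x)\le\mathbb E[S_0]/x$ for all $x>0$.

*Proof.* For $f\in\mathcal F^*$, write $d_t=(f-f^*)(a_t,w_t)$ and $\xi_t=y_t-f^*(a_t,w_t)$. Define

$$Z_t(f)=(f(a_t,w_t)-y_t)^2-\xi_t^2=d_t^2-2d_t\xi_t,\qquad v_t(f)=\mathbb E[d_t^2\mid\mathcal H_{t-1}].$$

Apply Hoeffding's lemma given $(\mathcal H_{t-1},w_t,a_t)$, and then use $e^{-x/2}\le1-x/3$ on $[0,1]$:

$$\mathbb E[e^{-Z_t(f)}\mid\mathcal H_{t-1}]\le\mathbb E[e^{-d_t^2/2}\mid\mathcal H_{t-1}]\le1-v_t(f)/3\le e^{-v_t(f)/3}.$$

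Therefore

$$S_n=\sum_{f\in\mathcal F^*}\exp\Big(\sum_{t\le n}\big(v_t(f)/3-Z_t(f)\big)\Big)$$

is a nonnegative supermartingale with $S_0=|\mathcal F^*|$.

Consider the summand of $S_{\tau_m}$ indexed by $f=\hat f_{m+1}$. This function minimizes the squared loss over a class containing $f^*$, so $\sum_{t\le\tau_m}Z_t(f)\le0$. Also, $v_t(f)$ is always nonnegative, and it equals $\bar e_m$ in each of the $n_m$ rounds of epoch $m$. Thus $n_m\bar e_m\le3\log S_{\tau_m}$.

The first claim follows from $\mathbb P(\sup_nS_n\ge e^L)\le|\mathcal F^*|e^{-L}\le\delta/2$. The second follows from Jensen's inequality, which gives $\mathbb E[\log S_{\tau_m}]\le\log|\mathcal F^*|\le L$. $\square$

### A.3 Proof of Theorem 3.1

*Proof.* Fix a context $w$ and an epoch $2\le m\le M$. Apply Lemma 3.1 on $\mathcal A^*(w)$ with $\mu=f^*(\cdot,w)$, $g=\hat f_m(\cdot,w)$, and $g'=\hat f_{m+1}(\cdot,w)$. Since $\mathcal A^*(w)$ contains an optimal action, the left side of (6) is $r_m(w)$. Write $\Phi_m$ for the potential of $\hat f_m(\cdot,w)$. Multiplying by $n_m$ gives

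$$n_mr_m(w)\le\frac{4n_mK(w)}{\gamma_m(w)}+32n_m\gamma_m(w)e_m(w)+4n_m\Phi_m-4n_{m+1}\Phi_{m+1}.$$

Sum over $m$ and average over $w$. The potentials telescope to at most $4n_2\Phi_2\le16$, and the first epoch contributes regret at most $2$. Hence

$$\overline{\operatorname{Reg}}(T)\le18+4\sum_{m=2}^Mn_m\mathbb E_W\Big[\frac{K(W)}{\gamma_m(W)}\Big]+32\sum_{m=2}^Mn_m\mathbb E_W[\gamma_m(W)e_m(W)].\tag{12}$$

A finite geometric series with ratio $\sqrt2$ is at most $3.5$ times its largest term. In particular, $\sum_{m=2}^M\sqrt{n_m}\le3.5\sqrt T$. For either rate, each summand of the first sum in (12) is at most $\sqrt{\bar Kn_mL/\eta}$, where for the local rate we use $\mathbb E_W\sqrt{K(W)}\le\sqrt{\bar K}$. The first sum therefore contributes at most $14\sqrt{\bar KTL/\eta}$. We bound the second sum on the event of Lemma 3.2.

**Case 1: averaged rate.** Each summand equals $\gamma_mn_m\bar e_m\le3\sqrt{\eta\bar Kn_mL}$. The second sum thus contributes at most $336\sqrt{\eta\bar KTL}$, which proves (4). Taking expectations in (12) and using the second claim of Lemma 3.2 gives the same bound for $\mathbb E[\overline{\operatorname{Reg}}(T)]$.

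**Case 2: local rate.** Let $G_m=\sqrt{\eta|\mathcal A|n_m/L}$, so that $\gamma_m(w)\le G_m$. Each summand is at most $3LG_m$, and it vanishes if $\bar e_m=0$.

Suppose that $\bar e_m>0$. By (9), every candidate action has probability at least $1/(|\mathcal A|+G_m)$, so $\bar e_m\ge\sigma/(|\mathcal A|+G_m)$. Together with $n_m\bar e_m\le3L$, this gives

$$\sigma G_m^2\le3\eta|\mathcal A|(|\mathcal A|+G_m).$$

Hence either $G_m\le|\mathcal A|$ or $G_m\le6\eta|\mathcal A|/\sigma$, and in both cases $G_m\le G$. The values $G_m$ that do not exceed $G$ sum to at most $3.5G$. The second sum thus contributes at most $336\,GL$, which proves (4). $\square$

### A.4 Proof of Proposition 3.1

*Proof.* For an integer $s\ge2$, let $k=s^2$ and $T=s^5$. Take $\mathcal A=\{1,\dots,k\}$ and $\mathcal W=\{0,1\}$, with $\mathbb P(W=1)=1/k$. Let $\mathcal F=\{f_1,\dots,f_k\}$, where

$$f_i(a,0)=\mathbb I\{a=1\},\qquad f_i(a,1)=\mathbb I\{a=i\}.$$

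Rewards are noiseless, and the causal bounds are $l=0$ and $h=1$. Then $\mathcal F^*=\mathcal F$, $K(0)=1$, and $K(1)=k$. Consequently, $\bar K<2$ and $L=\mathcal O(\log T)$.

Consider an auxiliary run of the algorithm in which the rewards at context $0$ are as above and every reward at context $1$ is zero. Let $\mathcal S$ be the set of actions that, at context $1$, are greedy in some epoch or played in some round of this run.

At context $1$, every non-greedy action has estimated gap $1$. A round of epoch $m\ge2$ therefore has context $1$ and a non-greedy action with probability at most $\frac1k\cdot\frac k{\gamma_m(1)}$. Counting also the at most $M$ greedy actions and the first two rounds, we obtain

$$\mathbb E|\mathcal S|\le M+2+\sum_{m=2}^M\frac{n_m}{\gamma_m(1)}\le M+2+3.5\sqrt{\frac{TL}{\eta k}}=\mathcal O\big(s^{3/2}\sqrt{\log s}\big)=o(k).$$

Hence some action $i$ satisfies $\mathbb P(i\in\mathcal S)\le\mathbb E|\mathcal S|/k=o(1)$.

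Now let $f^*=f_i$, and run the algorithm with the same contexts and internal randomness as the auxiliary run. The two runs agree until action $i$ is played at context $1$, so they agree throughout on the event $\{i\notin\mathcal S\}$. On this event, $i$ is never greedy at context $1$, and so $p_m(i\mid1)\le1/k$ in every epoch. It follows that

$$\overline{\operatorname{Reg}}(T)\ge\frac Tk\Big(1-\frac1k\Big)\ge\frac{s^3}2=\frac{T^{3/5}}2.\qquad\square$$
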